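# Preconditioned Langevin Dynamics with Arbitrary Score-Based Priors in Infinite Dimensions: A Sharp Criterion and the Minimax Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based generative model on a Hilbert space requires a noise covariance $C$, and the same operator preconditions the Langevin sampler that uses the model as a prior. We determine which $C$ work for arbitrary priors, assuming only a bound $\Sigma$ on their second moments. Let $\kappa_j$ be the eigenvalues of $C^{-1/2}\Sigma C^{-1/2}$. If $\sum_j\kappa_j/\log(j+2)$ is finite, the sampler converges for every such prior and every linear inverse problem. Otherwise, two different priors have the same score at every diffusion time, so no sampler can work for both. In the first case we find the worst-case error at time $t$ up to universal constants. The same expression, with $t$ replaced by the inverse of the score error, is optimal among all algorithms. The minimax preconditioner is the square root of $\Sigma$, with a logarithmic correction. A trace-class choice exists if and only if the eigenvalues $\omega_j$ of $\Sigma$ satisfy $\sum_j\sqrt{\omega_j/\log(j+2)}<\infty$, which already fails for the covariance of Brownian motion. White noise followed by a linear filter works for every prior.

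## 1 Introduction

The unknown in a Bayesian inverse problem is often a function, such as a wave speed or an attenuation map, and inference then means sampling a measure on a function space [1]. A sampler that is well defined on that space can be expected to keep its performance when the mesh is refined [2]. Score-based generative models (SGMs) have been carried to function spaces for this reason [3, 4]. These models replace white noise by Gaussian noise with a trace-class covariance $C$, which the user has to choose.

Baldassari, Garnier, Sølna and de Hoop [5] studied this choice for Langevin sampling with an SGM prior, where $C$ is both the noise covariance and the preconditioner. For a Gaussian prior with covariance $\Sigma$, a forward operator $A$ and a noise level $\sigma$, they found that $C=[\Sigma^{-1}+\sigma^{-2}A^*A]^{-1}$ equalizes the convergence rates of the modes to leading order. They suggested $C\approx\Sigma$ in practice. However, a prior is learned precisely when it has no convenient form. Its covariance can be estimated, but little else is known. The question is then which $C$ work for every prior with that covariance, and which of them is best.

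A simple example shows that there may be none. Let the unknown be the step function $\mathbf 1_{[u,1]}\in L^2(0,1)$, where $u$ is random and has a density. For every trace-class $C$ and every noise level, $u$ can be read off exactly from the noised function (Proposition 6.1). The optimal denoiser therefore makes no use of the law of $u$, and all these priors have the same score. Perfect training cannot tell them apart.

In this work we answer the question with no assumption of convexity, product structure, commuting operators or a density with respect to a Gaussian measure. We obtain:

- a necessary and sufficient condition on $C$ and $\Sigma$ for score-based sampling to be possible, under which the Langevin sampler converges (Theorem 3.1);
- matching upper and lower bounds on the worst-case error, in terms of the running time and the score error (Theorem 3.2);
- the minimax preconditioner, and the exact condition on $\Sigma$ for a trace-class one to exist (Theorems 4.1 and 4.2).

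Section 5 treats sub-Gaussian priors and bounded nonlinear forward maps. Section 6 gives examples.

**Related Work.** Foundational results on infinite-dimensional SGMs use sufficient conditions. Lim et al. [3] assume that the data lie in the Cameron–Martin space of the noise, and deduce that the noised law is equivalent to the noise law. Pidstrigach et al. [4] treat data supported in a Cameron–Martin ball, or having a density with respect to a Gaussian measure. They also discuss making the noise rough enough for the first condition to hold. The analysis in [5] covers Gaussian priors and coordinatewise perturbations of them. Later work treats annealed Langevin dynamics for Gaussian mixtures [6, 7]. The dimension-free functional inequalities of Chen, Chewi and Niles-Weed [8] require bounded support or a square-exponential moment in the Cameron–Martin norm. Our condition is necessary as well as sufficient, and it allows priors that give the Cameron–Martin space no mass.

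In finite dimensions, Langevin dynamics is known to be fragile under $L^2$ score error [9]. A score at one noise level is also nearly blind to the weights of well-separated modes [10, 11, 12], and the usual cure is to add larger noise levels [10]. In infinite dimensions it is classical that a logarithmic derivative need not determine a measure [13]. We determine when this happens to noised priors at all noise levels at once.

Absolute continuity under random translations has been studied for independent coordinates [14] and in connection with multiplicative chaos [15, 16]. We are not aware of an earlier exact criterion in terms of second moments alone. Our proofs use the truncated second-moment method and the sparse alternatives of signal detection [17]. The idea of bounding negative moments of a partition function through convexity and Gaussian concentration goes back to Talagrand; see also [18].

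## 2 Langevin Posterior Sampling with Arbitrary Score-Based Priors

Let $H$ be a separable Hilbert space of finite or infinite dimension, and let $\Sigma$ and $C$ be injective trace-class covariance operators on $H$. We consider all priors in the class
$$\mathcal P(\Sigma)=\Big\{\mu:\ \int\langle x,h\rangle^2\,\mu(dx)\le\langle\Sigma h,h\rangle\ \text{ for all }h\in H\Big\}.$$
The data are $y=AX_0+\eta$, where $X_0\sim\mu$, the operator $A:H\to\mathbb R^N$ is bounded and linear, and $\eta\sim\mathcal N(0,\sigma^2I_N)$. The posterior is denoted by $\pi_y$.

Fix a diffusion time $\tau>0$ and put $\rho=e^{-\tau/2}$ and $s=1-e^{-\tau}$. The forward diffusion gives
$$X_\tau=\rho X_0+\sqrt s\,\xi,\qquad \xi\sim\mathcal N(0,C)\ \text{ independent of }X_0 .$$
We write $\mu_\tau$ for the law of $X_\tau$ and $\gamma=\mathcal N(0,sC)$ for the law of the noise. As in [4, 5], the score is
$$S(z)=-s^{-1}\big(z-\rho\,\mathbb E[X_0\mid X_\tau=z]\big).$$
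It is defined up to $\mu_\tau$-null sets, which no training loss can see. Two priors *share a score* at time $\tau$ if one Borel map is a version of the score for both. A map $\hat S$ is *$\varepsilon$-accurate* if
$$s\int\|C^{-1/2}(\hat S-S)\|^2\,d\mu_\tau\le\varepsilon^2. \tag{1}$$

Let $\check\pi_y$ and $\gamma_y$ be the probability measures proportional to $e^{-\|Az-y\|^2/2\sigma^2}\mu_\tau(dz)$ and $e^{-\|Az-y\|^2/2\sigma^2}\gamma(dz)$. The first is the target of the sampler. The second is an explicit Gaussian measure with covariance at most $sC$. We study the sampler of [5], with time measured in units of $s$:
$$dZ_t=s\big[\hat S(Z_t)+\sigma^{-2}CA^*(y-AZ_t)\big]dt+\sqrt{2sC}\,dW_t,\qquad Z_0\sim\gamma_y. \tag{2}$$
Learned scores are assumed Lipschitz on $H$, so that (2) has a unique strong solution. No bound below depends on the Lipschitz constant.

The exact score need not be continuous, and for it we use the following result.

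**Proposition 2.1** (Albeverio and Röckner [19]). *Let $\pi$ be a fully supported probability measure on $H$, and let $b\in L^2(\pi;H)$ satisfy*
$$\int\langle\nabla u,Ch\rangle\,d\pi=-\int u\,\langle b,h\rangle\,d\pi$$
*for all $h\in H$ and all smooth cylinder functions $u$ that are bounded with bounded derivatives. Put $Du=(sC)^{1/2}\nabla u$. Then the form $\mathcal E(u)=\int\|Du\|^2d\pi$ is closable. Its closure is associated with a conservative $\pi$-reversible diffusion, which solves $dZ_t=s\,b(Z_t)dt+\sqrt{2sC}\,dW_t$ weakly from every initial law that is absolutely continuous with respect to $\pi$.*

Gaussian integration by parts, conditionally on $X_0$, verifies the hypothesis for $\pi=\check\pi_y$ and $b(z)=S(z)+\sigma^{-2}CA^*(y-Az)$. This diffusion is the sampler with exact score, and we write $P_t$ for its semigroup. We measure the error by
$$\operatorname{err}(t)=\mathbb E_y\,\mathrm{TV}\big(\mathrm{Law}(Z_t),\check\pi_y\big),\qquad y\sim\mathrm{Law}(AX_\tau+\eta).$$
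Proposition 3.3 converts this into an error with respect to the true posterior and the true data. Throughout, $c$ denotes universal constants.

## 3 Error Analysis for Arbitrary Priors

We call $C$ *admissible* for $\Sigma$ if $\Sigma=C^{1/2}KC^{1/2}$ for a compact operator $K\succeq0$ whose eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ satisfy
$$\sum_j\frac{\kappa_j}{\log(j+2)}<\infty. \tag{3}$$
Our first result shows that this condition decides whether score-based sampling is possible. All proofs for this section are in Appendix A.

**Theorem 3.1.** *The following are equivalent.*

*(a) $C$ is admissible for $\Sigma$.*

*(b) For all $\mu\in\mathcal P(\Sigma)$ and $\tau>0$, the measures $\mu_\tau$ and $\gamma$ are equivalent.*

*(c) The forward diffusion forgets the prior: $\sup_{\mu\in\mathcal P(\Sigma)}\mathrm{TV}(\mu_\tau,\gamma)\to0$ as $\tau\to\infty$.*

*(d) Distinct priors in $\mathcal P(\Sigma)$ never share a score at any time $\tau>0$.*

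*(e) Distinct priors in $\mathcal P(\Sigma)$ never share a score at all times simultaneously.*

*When these conditions hold, the sampler with exact score satisfies $\mathrm{TV}(\mathrm{Law}(Z_t),\check\pi_y)\to0$ as $t\to\infty$, for all $\mu\in\mathcal P(\Sigma)$ and all $\tau,A,\sigma,y$.*

Some comments are in order.

- Conditions (c) and (e) do not mention Langevin dynamics. The criterion therefore also constrains reverse-time SDEs, annealed samplers and any other method that sees the prior only through its scores.
- The Cameron–Martin condition of [3] holds throughout $\mathcal P(\Sigma)$ exactly when $\sum_j\kappa_j<\infty$. Condition (3) is strictly weaker.
- Any $C\preceq\Sigma$ would force $K\succeq I$. In infinite dimensions, the choices that [5] shows to be optimal for Gaussian priors are therefore never admissible.

We now make the result quantitative. For $t\ge2$ and an integer $r\ge0$, put
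$$\theta_j=\frac{\kappa_j}{e^\tau-1},\qquad \mathcal R(t)=\sum_j\frac{\theta_j}{\log(t+j)},\qquad \mathcal R_r(t)=\sum_j\frac{\theta_{j+r}}{\log(t+j)}. \tag{4}$$
The number $\theta_j$ is the signal-to-noise ratio of the $j$-th mode. If $C$ is admissible, $\mathcal R(t)$ decreases to zero.

**Theorem 3.2.** *Let $C$ be admissible, and let $\tau>0$ and $t\ge2$.*

*(i) For all $\mu\in\mathcal P(\Sigma)$, all $N,A,\sigma$ and every Lipschitz $\varepsilon$-accurate $\hat S$,*
$$\operatorname{err}(t)\le160\,\mathcal R(t)+c\,t^{-1/20}+c\,t\,\varepsilon. \tag{5}$$
*For the exact score, (5) holds with $\varepsilon=0$.*

*(ii) For every $A$ of rank $r$ there is a centered $\mu\in\mathcal P(\Sigma)$ such that, with the exact score and for all $\sigma$ and $y$,*
$$\mathrm{TV}(\mathrm{Law}(Z_t),\check\pi_y)\ge\min\Big\{\frac12,\frac{\mathcal R_r(t)}{256}\Big\}-\frac1t .$$

*(iii) For every $A$ of rank $r$ and every $0<\varepsilon\le1/2$, there are two centered priors in $\mathcal P(\Sigma)$ with the following properties. At each time in $(0,\tau]$, one Lipschitz map is $\varepsilon$-accurate for both. For all $\sigma$ and $y$, the total variation distance between their targets $\check\pi_y$ is at least*
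$$\min\Big\{\frac12,\frac{\mathcal R_r(1/\varepsilon)}{256}\Big\}-\varepsilon .$$

The form of $\mathcal R$ has a simple explanation. Normalize the noise to have unit variance in each mode. A spike in the $j$-th mode needs a height of order $\sqrt{\log j}$ to stand out from the noise, and of order $\sqrt{\log t}$ to remain out of reach until time $t$. A variance of $\theta_j$ pays for such a spike with probability about $\theta_j/\log(t+j)$. Part (i) shows that no dependence among the modes produces a worse prior. Its proof discards a fraction of order $\mathcal R(t)$ of the prior and bounds the density of what remains from above and below.

The theorem has three consequences.

- Suppose $\theta_1\ge1$, so that the noise does not dominate the prior in every direction. Then $\mathcal R(t)\ge1/\log(t+1)$. For $t$ above a universal constant, the worst-case error with exact score is within universal factors of $\min\{1,\mathcal R(t)\}$.
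- For $\varepsilon\le1/4$, stopping at $t=\varepsilon^{-1/2}$ gives an error of at most $320\,\mathcal R(1/\varepsilon)+c\,\varepsilon^{1/40}$. By (iii), no algorithm using $\varepsilon$-accurate scores up to time $\tau$ does better in the worst case, apart from constants and the polynomial term. This holds whatever its running time.
- The upper bound does not depend on $N$, $A$ or $\sigma$. It depends on the dimension only through the series (4).

It remains to account for the smoothing of the prior. Let $\operatorname{dist}$ be the Wasserstein distance for the cost $\min\{1,\|x-x'\|\}$.

**Proposition 3.3.** *For $y=AX_0+\eta$ and every measurable map $\Psi$ with values in $H$,*
$$\mathbb E\operatorname{dist}\big(\mathrm{Law}(\Psi(Z_t)),\pi_y\big)\le\operatorname{err}(t)+\frac{3}{2\sigma}\,\mathbb E\|A(X_\tau-X_0)\|+\mathbb E\|\Psi(X_\tau)-X_0\| .$$

## 4 The Minimax Preconditioner and When It Exists

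Enlarging $C$ decreases $\mathcal R$ but increases the bias. When $\Psi$ is the identity, the bias in Proposition 3.3 is controlled by
$$\mathbb E\|X_\tau-X_0\|^2\le s\operatorname{tr}C+(1-\rho)^2\operatorname{tr}\Sigma .$$
We therefore compare preconditioners of equal trace. Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\Sigma$, with eigenvectors $e_j$, and put
$$\mathcal S(t)=\sum_j\sqrt{\frac{\omega_j}{\log(t+j)}} .$$
Whether this series converges does not depend on $t\ge2$. The proofs for this section are in Appendix B.

**Theorem 4.1.** *Every admissible $C$, whether or not it commutes with $\Sigma$, satisfies*
$$\mathcal R(t)\ge\frac{\mathcal S(t)^2}{(e^\tau-1)\operatorname{tr}C}. \tag{6}$$
*If $\mathcal S(t)<\infty$, then every positive multiple of*
$$C_*=\sum_j\sqrt{\frac{\omega_j}{\log(t+j)}}\;e_j\otimes e_j \tag{7}$$
*is trace class and admissible, and attains (6) within a factor of $6$. In particular, an admissible trace-class $C$ exists if and only if $\mathcal S(2)<\infty$.*

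If $\mathcal S(2)=\infty$, every trace-class $C$ fails for some prior. One might hope to escape by adapting $C$ to the prior. The next result rules this out.

**Theorem 4.2.** *Suppose $\mathcal S(2)=\infty$. There are mutually singular priors $\nu_0$ and $\nu_1$, both centered and with covariance exactly $\Sigma$, such that for every trace-class $C$ and every $\tau>0$, all the priors $(1-w)\nu_0+w\nu_1$, $0\le w\le1$, share a score.*

We add two comments.

- By Theorem 3.2, $C_*$ minimizes the worst-case error up to constants and the polynomial terms. The run time and the score error enter (7) only through the logarithm, with $t$ replaced by $1/\varepsilon$ when accuracy is the limiting resource. Up to that logarithm, the rule is $C\propto\Sigma^{1/2}$.
- In Theorem 4.2, the noised laws for $0<w<1$ are all equivalent. These priors therefore have the same score in the ordinary almost-everywhere sense. The first coordinates of $\nu_0$ and $\nu_1$ already have different laws, so the failure persists in weak metrics.

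The obstruction comes from requiring the noise to take values in $H$. It disappears if only the output has to lie in $H$.

**Corollary 4.3.** *Take $C=I$ and run (2), with the exact score, on a larger Hilbert space that supports white noise. Let $\Psi=\rho\Sigma(\rho^2\Sigma+sI)^{-1}$. Then $\Psi Z_t\in H$ almost surely, and for every trace-class $\Sigma$ and all $A$ and $\sigma$,*
$$\lim_{\tau\to0}\ \limsup_{t\to\infty}\ \sup_{\mu\in\mathcal P(\Sigma)}\mathbb E\operatorname{dist}\big(\mathrm{Law}(\Psi Z_t),\pi_y\big)=0 .$$

## 5 Sub-Gaussian Priors and Nonlinear Forward Maps

Light tails move the threshold but do not remove it. Let $\mathcal P_{\rm sg}(\Sigma)\subset\mathcal P(\Sigma)$ consist of the priors with $\int e^{\langle h,x\rangle}\mu(dx)\le e^{\langle\Sigma h,h\rangle/2}$ for all $h\in H$. Both results of this section are proved in Appendix C.

**Proposition 5.1.** *For the class $\mathcal P_{\rm sg}(\Sigma)$, each of (b), (d) and (e) in Theorem 3.1 holds if and only if $\Sigma=C^{1/2}KC^{1/2}$ with $K$ Hilbert–Schmidt. The sampler with exact score then converges. Such a trace-class $C$ exists if and only if $\sum_j\omega_j^{2/3}<\infty$, and $C\propto\Sigma^{2/3}$ minimizes $\|K\|_{\rm HS}$ at fixed trace.*

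The natural power of $\Sigma$ is thus $1$ for Gaussian priors [5], $2/3$ for sub-Gaussian priors, and $1/2$ for arbitrary priors.

The authors of [5] ask for the optimal preconditioner in nonlinear problems. For bounded forward maps, our method gives the minimax answer.

**Proposition 5.2.** *Let $\mathcal G:H\to\mathbb R^N$ be bounded and $C^1$ with bounded derivative. Put $V=\|y-\mathcal G\|^2/2\sigma^2$ and $B=\sup V$. Consider the diffusion with $b=S-C\nabla V$, target $\check\pi\propto e^{-V}\mu_\tau$ and initial law $\gamma$. If $C$ is admissible, then for $t\ge2$,*
$$c_B^{-1}\min\{1,\mathcal R(t)\}-\frac{c_B}{t}\le\sup_{\mu\in\mathcal P(\Sigma)}\mathrm{TV}(\mathrm{Law}(Z_t),\check\pi)\le c_B\big(\mathcal R(t)+t^{-1/20}\big),$$
*where $c_B$ depends only on $B$.*

Hence (7) is optimal for each such problem, up to constants depending on $B$.

## 6 Illustrations

**Matérn covariances.** A Matérn covariance of smoothness $m$ on a bounded $d$-dimensional domain has $\omega_j\asymp j^{-1-2m/d}$. An admissible trace-class $C$ exists exactly when $m>d/2$. For sub-Gaussian priors the threshold is $m>d/4$. The covariances of Brownian motion and of the Brownian sheet satisfy $\omega_j\gtrsim j^{-2}$, so Theorem 4.2 applies to both.

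**Mesh refinement.** Keep the first $n$ modes and take $A=0$. By Theorem 3.2(ii), a worst-case error below $1/512$ at a time $t\ge512$ forces $\mathcal R(t)\le1$. Together with (6), this gives
$$t+n\ge\exp\Big(\sum_{j\le n}\theta_j\Big)\qquad\text{and}\qquad t+n\ge\exp\Bigg(\frac{\big(\sum_{j\le n}\sqrt{\omega_j}\big)^2}{(e^\tau-1)\operatorname{tr}C}\Bigg).$$
For $C=\Sigma$, the required time is exponential in $n$. For any choice of $C$ with bounded trace, it is $\exp(\Omega(\log^2n))$ when $\omega_j\asymp j^{-2}$, and $\exp(\Omega(\sqrt n))$ when $\omega_j\asymp j^{-3/2}$. When $\mathcal S(2)<\infty$, the choice (7) keeps it bounded.

**Random jumps.** Let $H=L^2(0,1)$. A *jump prior* is the law of a function that is the sum of a continuous function on $[0,1]$ and finitely many steps. We require a finite second moment, and that the jump set $J(X_0)$ almost surely avoids any given Lebesgue-null set. Such priors model layered media. The next result uses wavelet jump detection in the spirit of [20], and is proved in Appendix D.

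**Proposition 6.1.** *For every trace-class $C$ there is a measurable map $\hat J$ such that $\hat J(X_\tau)=J(X_0)$ almost surely, for every jump prior and every $\tau>0$. Consequently, reweighting a jump prior by a bounded positive function of its jump set changes none of its scores.*

With trace-class noise, the scores thus do not record the relative probabilities of different numbers or positions of interfaces.

## 7 Discussion and Future Work

For priors known only through their second moments, the single series (4) determines whether the score identifies the prior, how fast the Langevin sampler converges, and how accurate the score must be. It leads to $C\approx\Sigma^{1/2}$ for smooth priors, and to noise that is not trace class for rough ones.

The bounds are worst-case, and a particular prior may be sampled much faster. They concern continuous time, as in [5], and score error in the Cameron–Martin norm (1). We have not optimized the constants. Two natural problems remain. One is to obtain the same formula for a discrete-time scheme. The other is to find the sharp dependence on the first $r$ eigenvalues for a given forward operator of rank $r$, where our upper and lower bounds differ.

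## A Proofs of Section 3

### A.1 Coordinates

Suppose $\Sigma=C^{1/2}KC^{1/2}$ with $K$ compact. The measures $\mu$, $\mu_\tau$, $\gamma$, $\gamma_y$ and $\check\pi_y$ then have second moments bounded by a multiple of $C$. For $v\in H$, choose $h_k$ with $\|C^{1/2}h_k-v\|\le2^{-k}$, and put
$$z_v=s^{-1/2}\lim_k\langle z,h_k\rangle . \tag{8}$$
The limit is linear in $z$. Under each of these measures it exists almost surely and in $L^2$.

If $(v_j)$ is an orthonormal basis and $z_j=z_{v_j}$, then $z=\sqrt s\sum_jz_jC^{1/2}v_j$ in $L^2$, because $C^{1/2}$ is Hilbert–Schmidt. We may therefore identify $z$ with the sequence $(z_j)$. Under $\gamma$, the $z_j$ are independent standard normal variables.

For the upper bounds and the sufficiency statements we take a basis with $Kv_j=\kappa_jv_j$. If $K$ has a kernel, we first add a positive definite operator of arbitrarily small trace on that kernel. This enlarges $\mathcal P(\Sigma)$ and increases $\mathcal R$ by an arbitrarily small amount.

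In these coordinates $X_\tau=U+G$, where $G$ is a standard normal sequence independent of $U$. The second-moment matrix of $U$ is at most $\operatorname{diag}(\theta_j)$. With $U'$ an independent copy of $U$, we define
$$Y_n=\sum_{j\le n}U_jU_j',\qquad M(\mu)=\sup_n\mathbb E\,e^{2Y_n}.$$

### A.2 Two-sided density bounds

**Lemma A.1.** *If $M=M(\mu)<\infty$, then $\mu_\tau=g\gamma$ with*
$$\int g^2\,d\gamma\le M^{1/2},\qquad\int g^{-1}\,d\gamma\le M^2 .$$

*Proof.* Restrict all vectors to their first $n$ coordinates. The density of $U+G$ with respect to $\gamma$ is $g_n(z)=\mathbb E\,e^{\langle U,z\rangle-|U|^2/2}$, and
$$\int g_n^2\,d\gamma=\mathbb E\,e^{Y_n}\le M^{1/2}.$$

The function $\phi=\log g_n$ is smooth and convex, with $\nabla\phi(z)=\mathbb E[U\mid U+G=z]$. Maurey's inequality [21] states that
$$\int e^{Q\phi}\,d\gamma\int e^{-\phi}\,d\gamma\le1,\qquad Q\phi(z)=\inf_x\big\{\phi(z+x)+|x|^2/4\big\}.$$
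Convexity gives $Q\phi\ge\phi-|\nabla\phi|^2$. By Jensen's inequality,
$$\int g_n^{-1}d\gamma\le\Big(\int e^{-|\nabla\phi|^2}g_n\,d\gamma\Big)^{-1}\le e^{I},\qquad I=\int|\nabla\phi|^2g_n\,d\gamma .$$

To bound $I$, let $Z=U+G$ and $\tilde Z=U+\tilde G$ be two conditionally independent observations of $U$. The density of $(Z,\tilde Z)$ with respect to $\gamma\otimes\gamma$ has squared $L^2$ norm $\mathbb E\,e^{2Y_n}$. Its relative entropy is therefore at most $\log M$. A law with mean $m$ has relative entropy at least $|m|^2/2$ with respect to $\gamma$. The chain rule now gives
$$\log M\ge\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde Z\mid Z)\,\big\|\,\gamma\big)\ge\tfrac12\,\mathbb E\big|\mathbb E[U\mid Z]\big|^2=I/2 .$$

Finally, $(g_n)$ is a martingale bounded in $L^2(\gamma)$. It converges almost surely and in $L^2$ to the density $g$ of $\mu_\tau$, and Fatou's lemma gives both bounds. ∎

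**Lemma A.2.** *Let $\mu\in\mathcal P(\Sigma)$, $t\ge2$ and $\mathcal R(t)\le1/80$. Then $\mu=(1-q)\mu'+q\mu''$ for probability measures $\mu'$ and $\mu''$, with*
$$q\le40\,\mathcal R(t),\qquad M(\mu')\le c\,t^{1/20}.$$

*Proof.* Write $\mathcal R=\mathcal R(t)$. Let $\mu'$ be $\mu$ conditioned on the event
$$\sum_j\frac{U_j^2}{\log(t+j)}\le\frac1{40}.$$
By Markov's inequality, the complement has probability $q\le40\mathcal R\le1/2$.

From now on, $U$ and $U'$ are drawn from $\mu'$. Their second-moment matrix is at most $2\operatorname{diag}(\theta_j)$. For a finite set $J$ of indices, it follows that
$$\mathbb E\Big(\sum_{j\in J}U_jU_j'\Big)^2=\sum_{i,j\in J}(\mathbb E\,U_iU_j)^2\le4\sum_{j\in J}\theta_j^2 . \tag{9}$$

Fix a real number $x\ge t$. By Cauchy–Schwarz, the indices $j\le x$ contribute at most $\frac1{40}\log(2x)$ to $Y_n$. Since $\theta_j/\log(t+j)$ is nonincreasing, it is at most $\mathcal R/j$. Hence
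$$\sum_{j>x}\theta_j^2\le\mathcal R\sup_{j>x}\theta_j\log(t+j)\le\mathcal R^2\sup_{j>x}\frac{\log^2(2j)}{j}\le4\mathcal R^2x^{-1/2}.$$
Chebyshev's inequality and (9) give
$$\mathbb P\big(Y_n>1+\tfrac1{40}\log(2x)\big)\le x^{-1/2}.$$
Thus $T=\frac12e^{40(Y_n-1)}$ satisfies $\mathbb P(T>x)\le x^{-1/2}$ for all $x\ge t$. Integrating this tail bound gives $\mathbb E\,T^{1/20}\le t^{1/20}+1$. The claim follows because $e^{2Y_n}=e^2(2T)^{1/20}$. ∎

### A.3 From density bounds to convergence

**Lemma A.3.** *Let $\pi$ be the target of the sampler, and let the initial law $\gamma_*$ be Gaussian with covariance at most $sC$. Suppose $\pi=(1-q)\pi'+q\pi''$ with $q\le1/2$ and $\pi'=f\gamma_*$. Suppose also that $\alpha=\int f^2d\gamma_*$ and $\beta=\int f^{-1}d\gamma_*$ are finite. With the exact score,*
$$\mathrm{TV}(\mathrm{Law}(Z_t),\pi)\le q+\alpha^{1/2}(\beta/t)^{1/4}.$$
*Using a Lipschitz map $\hat S$ adds at most $c\sqrt{\beta t}\,\varepsilon_\pi$, where $\varepsilon_\pi^2$ is the left side of (1) with $\pi$ in place of $\mu_\tau$.*

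*Proof.* Since $\pi\ge\frac12f\gamma_*$, the density $h=d\gamma_*/d\pi$ exists, and $\int h^2d\pi=\int h\,d\gamma_*\le2\beta$. The Gaussian $L^1$ Poincaré inequality [22] and Cauchy–Schwarz give, for cylinder functions $u$,
$$\int|u-\gamma_*(u)|\,d\gamma_*\le2\int\|Du\|\,d\gamma_*\le\sqrt{8\beta\,\mathcal E(u)}. \tag{10}$$
Convergence in $L^2(\pi)$ implies convergence in $L^1(\gamma_*)$, so (10) extends to the domain of $\mathcal E$.

Let $E$ be a Borel set and $u=P_t\mathbf 1_E$. Then $0\le u\le1$, and the spectral theorem gives $\mathcal E(u)\le1/(8t)$. By Cauchy–Schwarz and (10),
$$|\pi'(u)-\gamma_*(u)|\le\alpha^{1/2}\Big(\int|u-\gamma_*(u)|\,d\gamma_*\Big)^{1/2}\le\alpha^{1/2}(\beta/t)^{1/4}.$$
Moreover $|\pi(u)-\pi'(u)|\le q$, $\pi(u)=\pi(E)$ and $\gamma_*(u)=\mathbb P(Z_t\in E)$. This proves the first claim.

For the second claim, let $Z$ still denote the exact process. Put
$$w=\sqrt{s/2}\;C^{-1/2}(\hat S-S),\qquad I_t=\int_0^t\|w(Z_u)\|^2du .$$
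From a stationary start, $\mathbb E\,I_t=t\varepsilon_\pi^2/2$. From the start $\gamma_*$, Cauchy–Schwarz therefore gives $\mathbb E\sqrt{I_t}\le\sqrt{\beta t}\,\varepsilon_\pi$.

Let $\zeta$ be the minimum of $t$ and the first time at which $I$ reaches $1$. Define
$$L=\int_0^\zeta\langle w(Z_u),dW_u\rangle,\qquad d\mathbb Q=e^{L-I_\zeta/2}\,d\mathbb P .$$
By Girsanov's theorem, under $\mathbb Q$ the process $Z$ solves (2) up to time $\zeta$, with a new Wiener process. Let $\hat Z$ be the strong solution of (2) with that Wiener process and the same initial value. By Gronwall's lemma, $\hat Z=Z$ up to time $\zeta$. Hence
$$\mathbb Q(\hat Z_t\in E)\ge\mathbb P(Z_t\in E)-\mathbb P(I_t\ge1)-\mathbb E\big(1-e^{L-I_\zeta/2}\big)_+ .$$
The last expectation is at most $\mathbb E|L|+\mathbb E\,I_\zeta/2$, and $I_\zeta\le1$. By Markov's inequality and the Burkholder–Davis–Gundy inequality, both error terms are at most $c\,\mathbb E\sqrt{I_t}$. ∎

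### A.4 Priors that noise does not mix

Suppose that the noised laws of two priors $\nu_0$ and $\nu_1$ are mutually singular at time $\tau$. Choose a set that carries the second and is null for the first. Define a map to be the score of $\nu_1$ on this set and the score of $\nu_0$ off it. Under any mixture of the two priors, the component is a function of $X_\tau$. This map is therefore a version of the score of every mixture.

The next lemma produces such pairs. Let $x_j\in H$ satisfy $\sum_jx_j\otimes x_j=\Sigma$, and let $0<p_j\le1$. Let $\nu_0$ be the law of $\sum_j\zeta_jx_j$, where the $\zeta_j$ are independent, equal to $\pm p_j^{-1/2}$ with probability $p_j/2$ each, and zero otherwise. Define $\nu_1$ in the same way with $p_j/9$ in place of $p_j$. Both priors are centered with covariance $\Sigma$.

**Lemma A.4.** *Let $\ell_j$ be linear functionals, either continuous or of the form (8), such that $\ell_j(X_0)=\zeta_j$ under both priors. Put $d_j=\operatorname{Var}\ell_j(\xi)$ and*
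$$J_\delta=\{j:\ d_jp_j\log(j+2)\le\delta\}.$$
*If $\sum_{j\in J_\delta}p_j=\infty$ for every $\delta>0$, then the noised laws of $\nu_0$ and $\nu_1$ are mutually singular for every $\tau>0$.*

*Proof.* Take $\delta=\rho^2/(16s)$. For $j\in J_\delta$,
$$\mathbb P\big(\sqrt s\,|\ell_j(\xi)|>\tfrac12\rho\,p_j^{-1/2}\big)\le2(j+2)^{-2}.$$
Almost surely, only finitely many of these events occur, whatever the correlations of the noise.

Consider the event that $|\ell_j(X_\tau)|>2\rho\,p_j^{-1/2}$ for infinitely many $j\in J_\delta$. Under $\nu_0$ it has probability zero, because $|\zeta_j|\le p_j^{-1/2}$. Under $\nu_1$, the second Borel–Cantelli lemma gives $|\zeta_j|=3p_j^{-1/2}$ for infinitely many $j\in J_\delta$, so it has probability one. ∎

### A.5 Proof of Theorem 3.1

**(a) implies (b).** For large $t$, Lemmas A.1 and A.2 give $\mu_\tau=(1-q)g\gamma+q\mu''_\tau$, with $g>0$ almost everywhere and $q\le40\mathcal R(t)$. Thus $\gamma\ll\mu_\tau$. The singular part of $\mu_\tau$ has mass at most $40\mathcal R(t)$, which tends to zero.

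**(a) implies convergence.** Fix $y$ and one such decomposition. Multiplying by the likelihood gives
$$\check\pi_y=(1-q_y)\,f_y\gamma_y+q_y\pi_y'',\qquad f_y=\frac{g}{\bar g(y)},\qquad\bar g(y)=\int g\,d\gamma_y . \tag{11}$$
The likelihood is bounded, so $\alpha_y=\int f_y^2d\gamma_y$ and $\beta_y=\int f_y^{-1}d\gamma_y$ are finite. Also
$$q_y\le q\Big/\int e^{-\|Az-y\|^2/2\sigma^2}\mu_\tau(dz).$$
For small $q$, Lemma A.3 shows that the limit superior of the error as time tends to infinity is at most $q_y$. Now let $q\to0$.

**(a) implies (c).** As $\tau\to\infty$, both $\mathcal R(2)$ and $\sum_j\theta_j^2$ tend to zero. For the second, use $\theta_j\le\mathcal R(2)\log(j+2)/j$. Apply Lemma A.2 with $t=2$. Since $e^x-1\le|x|e^x$, inequality (9) gives
$$\int(g_n-1)^2d\gamma=\mathbb E\,e^{Y_n}-1\le\Big(4M(\mu')\sum_j\theta_j^2\Big)^{1/2}.$$
Both this bound and $q$ tend to zero, uniformly in $n$ and $\mu$.

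**(a) implies (d).** Let $\mu$ and $\tilde\mu$ share a score at time $\tau$. By (b), the measures $\mu_\tau$, $\tilde\mu_\tau$ and $\gamma$ are equivalent. Each $U_j$ is an $L^2$ limit of continuous linear functionals of $X_0$. The functions $\mathbb E[U_j\mid X_\tau=z]$ of the two priors therefore agree $\gamma$-almost everywhere.

Under $\mu_\tau$, given $(z_j)_{j>n}$, the vector $(z_1,\dots,z_n)$ has a Gaussian mixture density. This density is smooth and positive, and its logarithmic gradient is $(\mathbb E[U_j\mid X_\tau=z]-z_j)_{j\le n}$. The two laws thus have the same conditional densities, so $d\tilde\mu_\tau/d\mu_\tau$ is almost everywhere a function of $(z_j)_{j>n}$.

This holds for every $n$, and Kolmogorov's zero–one law for $\gamma$ gives $\mu_\tau=\tilde\mu_\tau$. Dividing the characteristic functions by that of $\gamma$ gives $\mu=\tilde\mu$. Clearly (d) implies (e).

**If (a) fails, so do (b), (c) and (e).** By Section A.4, it suffices to find two priors whose noised laws are mutually singular for all $\tau$.

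The Feldman–Hájek theorem [23] states that $\mathcal N(0,sC+\rho^2\Sigma)$ and $\mathcal N(0,sC)$ are mutually singular unless $\Sigma=C^{1/2}KC^{1/2}$ with $K$ Hilbert–Schmidt. If there is no such $K$, take the priors $\delta_0$ and $\mathcal N(0,\Sigma)$.

Otherwise the series (3) diverges. Let $v_j$ be orthonormal eigenvectors for the eigenvalues $\kappa_j>0$. Apply Lemma A.4 with
$$x_j=\sqrt{\kappa_j}\,C^{1/2}v_j,\qquad\ell_j(z)=\sqrt{s/\kappa_j}\;z_j,\qquad p_j=\frac{\delta_j\kappa_j}{\log(j+2)} .$$
Here the numbers $\delta_j>0$ are chosen so that $\delta_j\to0$, $p_j\le1$ and $\sum_jp_j=\infty$. Since $d_jp_j\log(j+2)=\delta_j$, the hypothesis of the lemma holds. ∎

### A.6 Proof of Theorem 3.2

**Part (i).** We may assume $\mathcal R(t)\le1/160$, since otherwise (5) is trivial. Use the decomposition of Lemma A.2, put $M=M(\mu')$, and keep the notation of (11). Note that $1\le M\le c\,t^{1/20}$.

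Let $\mathsf m$, $\mathsf m'$ and $\mathsf m_0$ be the laws of $Az+\eta$ when $z$ has law $\mu_\tau$, $g\gamma$ and $\gamma$. Then
$$\mathsf m'=\bar g\,\mathsf m_0,\qquad\mathrm{TV}(\mathsf m,\mathsf m')\le q,\qquad\int q_y\,d\mathsf m=q,\qquad\int\gamma_y\,\mathsf m_0(dy)=\gamma .$$
Hölder's inequality and Lemma A.1 give
$$\int\alpha_y^{1/2}d\mathsf m'=\int\Big(\int g^2d\gamma_y\Big)^{1/2}d\mathsf m_0\le M,$$
$$\int\beta_y^{1/3}d\mathsf m'=\int\bar g^{\,4/3}\Big(\int g^{-1}d\gamma_y\Big)^{1/3}d\mathsf m_0\le\Big(\int g^2d\gamma\Big)^{2/3}\Big(\int g^{-1}d\gamma\Big)^{1/3}\le M .$$
By Markov's inequality, outside a set of $\mathsf m$-measure at most $3q+2Mt^{-1/10}$ we have
$$q_y\le\tfrac12,\qquad\alpha_y\le t^{1/5},\qquad\beta_y\le t^{3/10}.$$
For such $y$, Lemma A.3 bounds the error by $q_y+t^{-3/40}+c\,t\,\varepsilon_{\check\pi_y}$. Since $\int\check\pi_y\,\mathsf m(dy)=\mu_\tau$, the mean of $\varepsilon_{\check\pi_y}$ is at most $\varepsilon$. Altogether,
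$$\operatorname{err}(t)\le4q+2Mt^{-1/10}+t^{-3/40}+c\,t\,\varepsilon,$$
which implies (5).

**Part (ii).** Let $\Theta=K/(e^\tau-1)$, and let $\Pi$ be the orthogonal projection onto the kernel of $AC^{1/2}\Theta^{1/2}$. The operator $\Theta'=\Theta^{1/2}\Pi\Theta^{1/2}$ satisfies $\Theta'\preceq\Theta$, and the difference has rank at most $r$. Its eigenvalues therefore satisfy $\theta_j'\ge\theta_{j+r}$.

Let $v_j$ now be orthonormal eigenvectors for the positive eigenvalues of $\Theta'$, and put $z_j=z_{v_j}$. Since $AC^{1/2}v_j=0$, the $z_j$ are independent of $Az$ under $\gamma$. They remain independent standard normal variables under $\gamma_y$.

Put
$$a_j^2=128\log(t+j),\qquad p=\min\{1/2,\ \mathcal R_r(t)/256\}.$$
Choose finitely many numbers $0\le p_j\le\theta_j'/a_j^2$ with sum $p$. Let $\mu$ give mass $1-p$ to the origin, and mass $p_j/2$ to each of the points $\pm\rho^{-1}\sqrt s\,a_jC^{1/2}v_j$. This prior is centered and belongs to $\mathcal P(\Sigma)$. By the Cameron–Martin formula,
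$$\mu_\tau=g\gamma,\qquad\check\pi_y=g\gamma_y,\qquad g=1-p+\sum_jp_je^{-a_j^2/2}\cosh(a_jz_j).$$

Let $w_{j\pm}(z)$ be the conditional probability of the spike $(j,\pm)$ given $X_\tau=z$. Then
$$w_{j\pm}\le\min\{1,e^{\pm a_jz_j-a_j^2/2}\}\le e^{\pm a_jz_j/2-a_j^2/4},\qquad\text{so}\qquad\int w_{j\pm}\,d\gamma\le e^{-a_j^2/8}.$$
Put $F=\sum_{j,\pm}w_{j\pm}=1-(1-p)/g$. By Jensen's inequality, $\|D\log g\|^2\le\sum_{j,\pm}a_j^2w_{j\pm}$. Using $xe^{-x/16}\le6$, we obtain
$$\max\Big\{\int F\,d\gamma,\ \int\|D\log g\|^2d\gamma\Big\}\le\Delta:=2\sum_ja_j^2e^{-a_j^2/8}\le12\sum_j(t+j)^{-8}\le2t^{-7}. \tag{12}$$
The same bounds hold under $\gamma_y$.

The function $F$ is a smooth function of finitely many $z_j$, with bounded derivatives. By the approximation (8), it lies in the domain of $\mathcal E$. We have $DF=(1-F)D\log g$ and $(1-F)^2g\le1$, so $\mathcal E(F)\le\Delta$. The spectral theorem gives $\|P_tF-F\|^2_{L^2(\check\pi_y)}\le t\Delta$. Since $\gamma_y\le2\check\pi_y$,
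$$\mathbb E\,F(Z_t)=\int P_tF\,d\gamma_y\le\Delta+\sqrt{2t\Delta}\le1/t .$$
On the other hand, $0\le F\le1$ and $\int F\,d\check\pi_y=p$. This proves (ii).

**Part (iii).** Take the prior $\mu$ just constructed, with $t=1/\varepsilon$, and the prior $\delta_0$. Their targets are $g\gamma_y$ and $\gamma_y$. Testing with $F$ shows that these are at distance at least $p-\Delta\ge p-\varepsilon$. The two scores are
$$-\frac zs+s^{-1/2}C^{1/2}D\log g\qquad\text{and}\qquad-\frac zs .$$
The first has loss (1) equal to zero for $\mu$. By (12), its loss for $\delta_0$ is at most $\Delta<\varepsilon^2$.

At earlier diffusion times the heights $a_j$ are larger, which only decreases $\Delta$. Replacing each $z_j$ in $D\log g$ by its approximation from (8) gives a Lipschitz map. By bounded convergence, this changes both losses by an arbitrarily small amount. ∎

### A.7 Proof of Proposition 3.3

The laws of $(X_0,X_\tau,AX_0+\eta)$ and $(X_0,X_\tau,AX_\tau+\eta)$ are at total variation distance
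$$\delta\le\frac{\mathbb E\|A(X_\tau-X_0)\|}{2\sigma}.$$
Changing the law of $y$ in the definition of $\operatorname{err}(t)$ costs at most $\delta$. The conditional laws of $X_\tau$ given $y$ in the two models differ by at most $2\delta$ on average, and the second of them is $\check\pi_y$.

In the first model, the pair $(\Psi(X_\tau),X_0)$ given $y$ couples the conditional law of $\Psi(X_\tau)$ with $\pi_y$. The claim follows from $\operatorname{dist}\le\mathrm{TV}$ and the triangle inequality. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

Put $w_j=1/\log(t+j)$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C$. The numbers $\sqrt{\omega_j}$ are the singular values of $K^{1/2}C^{1/2}$. Horn's inequality for the singular values of a product [24, Chapter 1] gives
$$\sum_{j\le n}\sqrt{\omega_j}\le\sum_{j\le n}\sqrt{\kappa_j\lambda_j}\qquad\text{for all }n .$$
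The weights $\sqrt{w_j}$ decrease. Summation by parts and Cauchy–Schwarz therefore give
$$\mathcal S(t)\le\sum_j\sqrt{\kappa_j\lambda_jw_j}\le\Big(\operatorname{tr}C\,\sum_j\kappa_jw_j\Big)^{1/2},$$
which is (6).

Now take $C=C_*$, so that $\lambda_j=\sqrt{\omega_jw_j}$ and $\operatorname{tr}C=\mathcal S(t)$. The eigenvalues of $K$ are $k_j=\lambda_j/w_j$. They tend to zero because $\lambda_j\le\mathcal S(t)/j$, but they need not be in decreasing order.

For $j\le n$ we have $w_j/w_n\le1+\log(n/j)$, and hence $\sum_{j\le n}w_j\le2nw_n$. On the block $2^l\le j<2^{l+1}$ we have $k_j\le\sqrt2\,k_{2^l}$. After rearrangement, the $2^l$ entries of this block receive a total weight of at most $2^{l+1}w_{2^l}$. By Cauchy condensation,
$$\sum_j\kappa_jw_j\le2\sqrt2\sum_{l\ge0}2^l\lambda_{2^l}\le4\sqrt2\,\mathcal S(t)\le6\,\mathcal S(t).$$
Thus $C_*$ is admissible and attains (6) within a factor of $6$. Both sides of (6) scale in the same way when $C$ is multiplied by a constant. ∎

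### B.2 Proof of Theorem 4.2

Apply Lemma A.4 with
$$x_j=\sqrt{\omega_j}\,e_j,\qquad\ell_j(z)=\frac{\langle z,e_j\rangle}{\sqrt{\omega_j}},\qquad p_j=\min\Big\{1,\sqrt{\frac{\omega_j}{\log(j+2)}}\Big\}.$$
The resulting priors do not depend on $C$, and $\sum_jp_j=\infty$. For any trace-class $C$ we have $d_j=\langle Ce_j,e_j\rangle/\omega_j$, so
$$d_jp_j\log(j+2)\le\langle Ce_j,e_j\rangle/p_j .$$
Every $j\notin J_\delta$ therefore has $p_j<\langle Ce_j,e_j\rangle/\delta$. These indices contribute at most $\operatorname{tr}C/\delta$ to $\sum_jp_j$, and the hypothesis of the lemma holds.

The noised laws are thus mutually singular, and hence so are $\nu_0$ and $\nu_1$. By Section A.4, all their mixtures share a score. ∎

### B.3 Proof of Corollary 4.3

Let $(u_j)$ be an orthonormal basis of $H$ whose first vectors span the range of $A^*$. Let $\tilde H$ be the completion of $H$ for the norm $(\sum_jj^{-2}\langle x,u_j\rangle^2)^{1/2}$. Then $A$ is bounded on $\tilde H$, and the embedding $\iota:H\to\tilde H$ is Hilbert–Schmidt.

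On $\tilde H$, white noise has the trace-class covariance $\iota\iota^*$, and the prior has second moments at most $\iota\Sigma\iota^*$. By the polar decomposition of $\iota$, the operator $K$ is unitarily equivalent to $\Sigma$. Hence $\kappa_j=\omega_j$ is summable, and Theorem 3.2(i) gives $\operatorname{err}(t)\to0$ uniformly in $\mu$.

The operator $\Psi$ is Hilbert–Schmidt, so it extends to a measurable linear map that sends $X_\tau$ into $H$ almost surely. The same holds for $Z_t$, whose law is absolutely continuous with respect to $\mu_\tau$. Direct computation gives
$$\mathbb E\|\Psi X_\tau-X_0\|^2\le\sum_j\frac{s\,\omega_j}{\rho^2\omega_j+s},\qquad\mathbb E\|A(X_\tau-X_0)\|^2\le s\|A\|_{\rm HS}^2+(1-\rho)^2\|A\|^2\operatorname{tr}\Sigma .$$
Both bounds tend to zero with $\tau$. The proof of Proposition 3.3 applies unchanged and completes the argument. ∎

## C Proofs of Section 5

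### C.1 Proof of Proposition 5.1

If there is no Hilbert–Schmidt $K$, the priors $\delta_0$ and $\mathcal N(0,\Sigma)$ used in Section A.5 belong to $\mathcal P_{\rm sg}(\Sigma)$. So (b), (d) and (e) fail.

Suppose $K$ is Hilbert–Schmidt, and choose $n_0$ with $\theta_j\le1/4$ for $j>n_0$. The sub-Gaussian bound passes to the coordinates $U_j$ by Fatou's lemma. We apply it first to $U'$ and then to $U$. With all sums over $n_0<j\le n$,
$$\mathbb E\,e^{2\sum U_jU_j'}\le\mathbb E\,e^{2\sum\theta_jU_j^2}=\mathbb E\,e^{2\sum\sqrt{\theta_j}\,U_jG_j}\le\mathbb E\,e^{2\sum\theta_j^2G_j^2}\le\prod_{j>n_0}(1-4\theta_j^2)^{-1/2}<\infty .$$
Let $\mu'$ be $\mu$ conditioned on $\sum_{j\le n_0}U_j^2\le R$. For large $R$, the quantity $M(\mu')$ is at most $4e^{2R}$ times this product. The discarded mass $q$ tends to zero as $R\to\infty$. The proofs of (b), (d) and convergence in Section A.5 use only these two facts.

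Finally, Hölder's inequality for Schatten norms gives
$$\sum_j\omega_j^{2/3}=\|K^{1/2}C^{1/2}\|_{4/3}^{4/3}\le\big(\|K\|_{\rm HS}\operatorname{tr}C\big)^{2/3},$$
with equality for $C\propto\Sigma^{2/3}$. ∎

### C.2 Proof of Proposition 5.2

Proposition 2.1 applies to $\check\pi$, and $e^{-B}\mu_\tau\le\check\pi\le e^B\mu_\tau$.

For the upper bound, we may assume $\mathcal R(t)\le e^{-B}/160$. Lemmas A.1 and A.2 decompose $\check\pi$ as in Lemma A.3, with $\gamma_*=\gamma$. The discarded weight is at most $40e^B\mathcal R(t)$, and
$$\alpha\le e^{2B}M^{1/2},\qquad\beta\le e^BM^2,\qquad M\le c\,t^{1/20}.$$
Lemma A.3 gives the claim.

For the lower bound, use the prior and the function $F$ from Section A.6 with $r=0$. Now $\int F\,d\check\pi\ge e^{-B}p$, $\mathcal E(F)\le e^B\Delta$ and $\gamma\le2e^B\check\pi$. As before,
$$\mathbb E\,F(Z_t)\le\Delta+e^B\sqrt{2t\Delta}\le e^B/t ,$$
and the claim follows. ∎

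## D Proof of Proposition 6.1

Let $h_Q$ be the normalized Haar function of a dyadic interval $Q$. Put
$$\lambda_Q=\langle Ch_Q,h_Q\rangle,\qquad\Lambda_l=\sum_{|Q|=2^{-l}}\lambda_Q,\qquad c_Q(z)=|Q|^{-1/2}\langle z,h_Q\rangle .$$
Since $\sum_l\Lambda_l\le\operatorname{tr}C$, we have $\liminf_l\,l\Lambda_l=0$. Choose levels $l_k\ge1$ with $l_{k+1}\ge l_k+2$ and $l_k\Lambda_{l_k}\le k^{-3}$. Call an interval of level $l_k$ *quiet* if $\lambda_Q\le|Q|/(kl_k)$.

The other intervals of level $l_k$ have total length at most $kl_k\Lambda_{l_k}\le k^{-2}$. By Borel–Cantelli, almost every $u\in(0,1)$ lies in a quiet interval for all large $k$. By independence of binary digits, almost every $u$ also lies in the middle half of its interval for infinitely many $k$. Almost surely, every jump of $X_0$ has both properties.

We now bound the three contributions to $c_Q(X_\tau)$ on quiet intervals of level $l_k$.

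- *Noise.* The variable $c_Q(\xi)$ is Gaussian with variance at most $1/(kl_k)$. The probability that $\max_Q|c_Q(\xi)|$ exceeds $\delta$ is at most $2^{l_k+1}e^{-\delta^2kl_k/2}$. This is summable in $k$, so the maximum tends to zero almost surely.
- *Continuous part.* For a continuous function $f$, uniform continuity gives $\max_Q|c_Q(f)|\to0$.
- *Steps.* The coefficient $c_Q(\mathbf 1_{[u,1]})$ vanishes unless $u\in Q$. Its absolute value is at least $1/4$ when $u$ lies in the middle half of $Q$.

Hence, almost surely, an open interval $I$ with rational endpoints contains a jump of $X_0$ if and only if
$$\limsup_k\ \max\big\{|c_Q(X_\tau)|:\ Q\subset I\text{ quiet of level }l_k\big\}>0 .$$
These countably many Borel conditions depend only on $C$, and they determine the finite set $J(X_0)$. This defines $\hat J$.

Finally, let $\tilde\mu\propto\varphi(J(x))\,\mu(dx)$ with $\varphi$ bounded and positive. The weight $\varphi(J(X_0))$ is almost surely a function of $X_\tau$. It therefore cancels in Bayes' formula, and $\mathbb E_{\tilde\mu}[X_0\mid X_\tau]=\mathbb E_\mu[X_0\mid X_\tau]$. ∎
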